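# On the Approximability of SHAP-Scores on Almost All Entities: An Equivalence with Counting for Bounded-Width Monotone DNFs under Bounded Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Barceló, Bertossi and Monet proved that the SHAP-score of monotone 2-DNF formulas has no FPRAS unless NP = RP. They asked for natural classes whose scores can be approximated or compared although they are hard to compute. For monotone formulas of bounded width, we characterize these classes when an arbitrarily small fraction of the entities may be left out.

Consider any class of such formulas that is closed under conditioning, with product distributions whose marginals are bounded away from 0 and 1. We prove that the scores can be approximated within relative error $\varepsilon$, on all but a $\delta$ fraction of the entities and in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$, if and only if the probability of rejection has an FPRAS *under the same distribution*.

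Sharp thresholds follow. Take monotone 2-DNF formulas in which each feature occurs at most $\Delta$ times, under the uniform distribution, and assume NP $\neq$ RP. Then approximation on almost all entities is possible exactly for $\Delta\le5$, and approximation on every entity exactly for $\Delta\le2$. The counting criterion also characterizes approximate comparison of scores, once the class is closed under adding forests. When it holds, it gives the exact ranking of the features with high probability over the entity and a small random perturbation of the marginals within the class.

**Keywords:** Explainable AI, SHAP-score, approximate counting, average-case complexity, phase transitions

## 1. Introduction

**Context.** The SHAP-score (Lundberg and Lee, 2017) explains the decision of a classifier on an entity by distributing it among the features. Under product distributions, its exact computation is well understood. It is tractable for deterministic and decomposable circuits (Arenas et al., 2023), and in general it is equivalent to weighted model counting (Van den Broeck et al., 2022).

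Approximation is more delicate. Sampling gives a small additive error, but this can be uninformative. If a classifier is a disjunction of many short rules, all scores of a typical entity may be exponentially small, and the explanation lies in their ratios. Relative error is then needed. Arenas et al. (2023) showed that, unless NP = RP, there is no fully polynomial randomized approximation scheme (FPRAS) even for monotone 2-DNF formulas under the uniform distribution. They also showed that comparing two scores is intractable for monotone 3-DNF formulas.

**Problems studied in the paper.** That work leaves open whether some natural class admits efficient approximation or comparison while exact computation is hard. Its non-approximability proof uses one special entity, in which every feature equals 1. The definition of the score, however, already supplies a distribution on entities. So we ask: for which classes can the scores be approximated on *almost all* entities of that distribution?

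The obstacle is that a score depends on a whole segment of distributions, leading from the given one to the point mass at the entity. Counting may be easy at the start of this segment and NP-hard further along. The known reduction from SHAP-scores to counting evaluates the classifier along the segment, so it does not help here.

**Model studied in the paper.** Classifiers are monotone DNF formulas whose terms have at most $k$ features. Distributions are product distributions with marginals in $[\gamma,1-\gamma]$. Both $k$ and $\gamma>0$ are constants, and the degrees of our polynomials depend on them. Formulas are always worst-case, and classes are closed under conditioning unless we say otherwise.

**Our results.** In this model we prove the following.

1. *An equivalence with counting.* The SHAP-score has an FPRAS on almost all entities if and only if the probability of rejection has an FPRAS under the same distribution. Otherwise, even a polynomial-factor approximation on a random entity is impossible (Theorem 6).

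2. *Sharp thresholds.* Take the uniform distribution, let each feature occur at most $\Delta$ times, and assume NP $\ne$ RP. For $k=2$, the scheme exists exactly when $\Delta\le5$, although exact computation is #P-hard from $\Delta=3$ on. For terms of size exactly $k$, the threshold is $\Theta(2^{k/2})$ (Corollaries 13 and 14).

3. *Some entities must be left out.* For $k=2$ and $\Delta=3$, no FPRAS works on every entity unless NP = RP, even under the uniform distribution (Theorem 15).

4. *Comparing scores.* For classes closed under adding forests, approximate comparison on almost all entities is also equivalent to approximate counting (Theorem 16). If counting has an FPRAS and the marginals are slightly perturbed at random within the class, the *exact* ranking on a random entity can be computed with high probability in polynomial time (Theorem 17).

The main proof balances two effects. If the formula has about $m$ disjoint terms, then on a typical entity only an initial part of the segment, of length about $1/\sqrt m$, contributes to the score. The formula can also be evaluated, on nearly all relevant inputs, by reading about $m$ features. Shifting $m$ marginals by $1/\sqrt m$ each is just small enough for importance sampling from the original distribution.

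**Related work.** The closest results are the negative ones of Arenas et al. (2023) and the equivalence of Van den Broeck et al. (2022), which is exact and changes the distribution. Kara et al. (2024) give an exact equivalence between Shapley values and model counting for classes closed under OR-substitution. Livshits et al. (2021) obtain an FPRAS for the Shapley value of database facts, because nonzero values are inverse polynomial there. That property fails for the SHAP-score. Abramovich et al. (2024) relate ranking by Banzhaf value to counting bipartite independent sets.

We use the integral formula of Owen (1972), which also underlies recent quadrature algorithms (Mohammadi et al., 2026). Lemma 9 exchanges the roles of an entity and its noisy copy, in the spirit of the planting arguments of Achlioptas and Coja-Oghlan (2008). The counting thresholds in Section 4 are known; what is new is that they govern SHAP-scores.

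**Paper structure.** Section 2 fixes notation. Section 3 gives the algorithm, and Section 4 the converse and the thresholds. Section 5 treats worst-case entities, Section 6 treats comparison, and Section 7 lists what remains open.

## 2. Preliminaries

### 2.1 Entities, distributions and formulas

Let $X$ be a set of $n$ features. An *entity* is a map $e:X\to\{0,1\}$. For $p:X\to[0,1]$, let $\Pi_p$ be the product distribution in which feature $y$ equals 1 with probability $p(y)$. Probabilities are rationals written in binary. We put $\pi_y(1)=p(y)$ and $\pi_y(0)=1-p(y)$. Entities and distributions are restricted to subsets of $X$ without change of notation.

A *$k$-POS-DNF formula* $\varphi$ is a family of subsets of $X$ of size at most $k$, called *terms*. It accepts an entity if some term has all its features equal to 1. It is *read-$\Delta$* if each feature lies in at most $\Delta$ terms. Its *conditionings* are two formulas over $X\setminus\{x\}$: the formula $\varphi_{+x}$ removes $x$ from every term, and $\varphi_{-x}$ discards the terms that contain $x$. The *rejection probability* is
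$$Z(\varphi)=\Pr_{z\sim\Pi_p}[\varphi(z)=0].$$

**Definition 1.** Let $k\ge2$, and let $\gamma\in(0,1/2]$ be rational. A *$(k,\gamma)$-family* is a set of pairs $(\varphi,p)$ in which $\varphi$ is a $k$-POS-DNF formula and $p$ takes values in $[\gamma,1-\gamma]$. It is a *$(k,\gamma)$-class* if, with $(\varphi,p)$, it contains $(\varphi_{+x},p)$ and $(\varphi_{-x},p)$ for every $x$.

### 2.2 The SHAP-score

Let $v(S)$ be the expectation of $\varphi(z)$ for $z\sim\Pi_p$, given that $z$ agrees with $e$ on $S$. Then
$$\mathsf{SHAP}(\varphi,e,x)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-1-|S|)!}{n!}\bigl(v(S\cup\{x\})-v(S)\bigr).$$

The *pivotal set* and the *influence* of $x$ are
$$B_x=\{z\in\{0,1\}^{X\setminus\{x\}}:\varphi_{+x}(z)=1,\ \varphi_{-x}(z)=0\},\qquad I_x=\Pi_p(B_x).$$
For $t\in[0,1]$, let $\nu_{e,t}$ be the product distribution with marginals $(1-t)p+te$. It copies each value of $e$ with probability $t$ and otherwise draws that value from $\Pi_p$. Checking one coordinate at a time gives
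$$\Pi_p(e)\,\nu_{e,t}(z)=\Pi_p(z)\,\nu_{z,t}(e).\tag{1}$$

**Lemma 2.** *Let $J_x(e)=\int_0^1\nu_{e,t}(B_x)\,dt$. Then*
$$\mathsf{SHAP}(\varphi,e,x)=(e(x)-p(x))\,J_x(e),\qquad \mathbb E_{e\sim\Pi_p}J_x(e)=I_x,\qquad J_x(e)\ge I_x/n.$$

*Proof.* By monotonicity, $v(S\cup\{x\})-v(S)$ is $e(x)-p(x)$ times the probability of $B_x$ given agreement with $e$ on $S$. The coefficient of $S$ equals $\int_0^1t^{|S|}(1-t)^{n-1-|S|}dt$, and summing over $S$ gives the first identity. The second follows from (1). The inequality follows from $\nu_{e,t}(z)\ge(1-t)^{n-1}\Pi_p(z)$. ∎

### 2.3 Approximation schemes

An FPRAS returns a value with relative error at most $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Success probabilities are amplified by taking medians. A *sampler* for a distribution produces it within total variation distance $\eta$, in time polynomial in the input size and $1/\eta$.

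**Definition 3.** The SHAP-score has an *FPRAS on almost all entities* for a family $\mathcal C$ if there is a randomized algorithm with these properties.

- It receives $(\varphi,p)\in\mathcal C$, an entity $e$, a feature $x$ and $\varepsilon,\delta\in(0,1)$. It runs in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$.
- For all $\varphi,p,\varepsilon,\delta$ there is a set $\mathcal G$ of entities with $\Pi_p(\mathcal G)\ge1-\delta$ such that, for every $e\in\mathcal G$ and every $x$, the output approximates $\mathsf{SHAP}(\varphi,e,x)$ within relative error $\varepsilon$ with probability at least $3/4$.

We use two classical results.

**Fact 4** (Jerrum et al., 1986; Sinclair and Jerrum, 1989). *Let $\mathcal C$ be a $(k,\gamma)$-class.*

*(a) If $Z$ has an FPRAS on $\mathcal C$, then $\Pi_p(\cdot\mid\varphi=0)$ has a sampler whenever $Z(\varphi)>0$.*

*(b) If a randomized polynomial-time algorithm approximates $Z$ on $\mathcal C$ within a polynomial factor with probability at least $3/4$, then $Z$ has an FPRAS on $\mathcal C$.*

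These statements hold for every self-reducible counting problem. Closure under conditioning gives self-reducibility. A marginal $a/b$ is represented by giving $a$ copies to the value 1 and $b-a$ copies to the value 0.

**Fact 5** (Karp et al., 1989). *Suppose that each event in a list has a polynomial-time membership test, an FPRAS for its probability, and a sampler for the distribution conditioned on it. Then so does the union of the list.*

## 3. Approximation of the SHAP-Score on Almost All Entities

Our main result is the following.

**Theorem 6.** *For every $(k,\gamma)$-class $\mathcal C$, the following are equivalent.*

1. *The rejection probability $Z$ has an FPRAS on $\mathcal C$.*
2. *The SHAP-score has an FPRAS on almost all entities for $\mathcal C$.*
3. *Some randomized polynomial-time algorithm, for every $(\varphi,p)\in\mathcal C$ and every $x$, approximates $|\mathsf{SHAP}(\varphi,e,x)|$ within a fixed polynomial factor, with probability at least $3/4$ over $e\sim\Pi_p$ and its own coins.*

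Statement 2 implies statement 3 by taking $\varepsilon=1/2$, $\delta=1/10$ and a median. We prove that 3 implies 1 in Section 4. The rest of this section proves that 1 implies 2.

Say that a family has *pivotal access* if $I_x$ has an FPRAS and $\Pi_p(\cdot\mid B_x)$ has a sampler whenever $B_x\neq\emptyset$. Neither requirement involves an entity.

**Proposition 7.** *For every $(k,\gamma)$-family with pivotal access, the SHAP-score has an FPRAS on almost all entities.*

Fix $(\varphi,p)$ and $x$, and write $B,I,J$ for $B_x,I_x,J_x$. Let $s$ be the number of terms of $\varphi$. The argument has four parts.

**Decomposing the pivotal set.** For a term $T\ni x$, obtain $\varphi_T$ from $\varphi_{-x}$ by setting the features of $T\setminus\{x\}$ to 1. Call $T$ *live* if $\varphi_T$ has no empty term. Then
$$B=\bigcup_{T\text{ live}}B_T,\qquad B_T=\{z: z=1\text{ on }T\setminus\{x\},\ \varphi_T(z)=0\}.$$
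If no term is live, the score is 0. We assume from now on that some term is live.

For each live $T$, greedily choose an inclusion-maximal collection of pairwise disjoint terms of $\varphi_T$. Let $m\ge0$ be the smallest size of these collections.

**Lemma 8.** *We have $I\ge\gamma^{k(m+1)}$. Moreover, a $(k,\gamma)$-class on which $Z$ has an FPRAS has pivotal access.*

*Proof.* Take a live $T$ whose collection has size $m$. Set $T\setminus\{x\}$ to 1 and all features of the collection to 0. By maximality, every term of $\varphi_T$ is now false. So fixing at most $k(m+1)$ features forces membership in $B$, which gives the bound.

For the second claim, each $(\varphi_T,p)$ belongs to the class, and $\Pi_p(B_T)=Z(\varphi_T)\prod_{y\in T\setminus\{x\}}p(y)$. Apply Facts 4(a) and 5. ∎

**Only the start of the segment matters.** A noisy copy of a pivotal entity has noticeably too few ones on the disjoint terms. A typical entity therefore does not look like such a copy, and (1) turns this into a bound on $\nu_{e,t}(B)$.

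**Lemma 9.** *Let $\beta=\gamma^{k+1}$, $\tau\in(0,1]$ and $\xi=\exp(-\tau^2\beta^2m/(2k^2))$. There is a set $\mathcal G_0$ of entities with $\Pi_p(\mathcal G_0)\ge1-s\xi$ such that*
$$\mathbb E_{e\sim\Pi_p}\bigl[\mathbf 1[e\in\mathcal G_0]\;\nu_{e,t}(B)\bigr]\le s\,\xi\,I\qquad\text{for all }t\in[\tau,1].$$

*Proof.* For $m=0$ the set of all entities works, so let $m\ge1$. For each live $T$, take $m$ terms $U_1,\dots,U_m$ from its collection and put
$$D_j(e)=\sum_{y\in U_j}(e(y)-p(y)),\qquad D_T(e)=\sum_{j=1}^mD_j(e).$$
Let $\mathcal G_0$ consist of the entities with $D_T(e)\ge-\tau\beta m/2$ for every live $T$. Under $\Pi_p$, the $D_j$ are independent, have mean zero, and range over intervals of length at most $k$. Hoeffding's inequality and a union bound give $\Pi_p(\mathcal G_0)\ge1-s\xi$.

Now fix a live $T$. Draw $z\sim\Pi_p(\cdot\mid B_T)$ and then $e\sim\nu_{z,t}$. Let $\mathcal F_j$ record the values of both $z$ and $e$ on $U_1,\dots,U_j$. We claim that
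$$\mathbb E[D_j(z)\mid\mathcal F_{j-1}]\le-\beta.\tag{2}$$

For $w\in\{0,1\}^{U_j}$, let $f(w)$ be the probability under $\Pi_p$ that $\varphi_T$ rejects, given the recorded values of $z$ and the values $w$ on $U_j$. The recorded values of $e$ carry no further information about $z$. Hence the conditional law of $z$ on $U_j$ is $\Pi_p(w)f(w)/\mathbb Ef$, where expectations involving $f$ are over $w\sim\Pi_p$.

The function $f$ is nonincreasing, and $f(\mathbf 1)=0$ because $U_j$ is a term. For $y\in U_j$,
$$\mathbb E\bigl[(w(y)-p(y))f(w)\bigr]=-p(y)(1-p(y))\;\mathbb E\bigl[f(w^{y\to0})-f(w^{y\to1})\bigr].$$
Consider a chain $\mathbf 0=w_0<w_1<\dots<w_{|U_j|}=\mathbf 1$ whose $i$th step flips $y_i$. All differences on the right are nonnegative, so for $y=y_i$ the right side is at most $-\gamma^2\gamma^{k-1}(f(w_{i-1})-f(w_i))$. Summing over $i$ gives
$$\mathbb E[D_j(w)f(w)]\le-\beta f(\mathbf 0)\le-\beta\,\mathbb Ef,$$
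which proves (2).

Given $z$ and $\mathcal F_{j-1}$, the mean of $D_j(e)$ is $tD_j(z)$. Thus $\mathbb E[D_j(e)\mid\mathcal F_{j-1}]\le-\tau\beta$, and the Azuma–Hoeffding inequality gives
$$\Pr[e\in\mathcal G_0]\le\Pr[D_T(e)\ge-\tau\beta m/2]\le\xi.$$
By (1),
$$\mathbb E_{e\sim\Pi_p}\bigl[\mathbf 1[e\in\mathcal G_0]\,\nu_{e,t}(B_T)\bigr]=\sum_{z\in B_T}\Pi_p(z)\,\nu_{z,t}(\mathcal G_0)\le\xi\,\Pi_p(B_T)\le\xi I.$$
Summing over the live terms finishes the proof. ∎

**An estimator that reads few features.** Reweighting a sample on all $n$ features could have exponential variance, since $n$ may be much larger than $m$. We reweight only the features needed to certify that the sample is pivotal.

A $k$-POS-DNF formula can be evaluated on $z$ in rounds. In each round, take the first term that contains no feature already seen to be 0, and read all its features. Accept if they all equal 1, and reject when no such term remains. For $z\sim\Pi_p$, each round accepts with conditional probability at least $\gamma^k$.

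Run this procedure separately on $\varphi_{-x}$ and $\varphi_{+x}$, and let $V(z)$ be the set of features read. For every integer $r\ge1$,
$$\Pr_{z\sim\Pi_p}\bigl[|V(z)|>2kr\bigr]\le2\exp(-\gamma^kr).\tag{3}$$
An entity that agrees with $z$ on $V(z)$ produces the same two runs. So the subcubes $Q(z)=\{z':z'=z\text{ on }V(z)\}$ partition the entities, and $B$ is a union of some of them.

Let $B'=\{z\in B:|V(z)|\le2kr\}$ and define
$$W(e,z)=\mathbf 1[z\in B']\int_0^\tau\prod_{y\in V(z)}\Bigl(1-t+t\,\frac{\mathbf 1[e(y)=z(y)]}{\pi_y(z(y))}\Bigr)dt.$$
The integrand is an explicit polynomial in $t$, so $W$ can be computed exactly in polynomial time for rational $\tau$.

**Lemma 10.** *For every $e$,*
$$I\cdot\mathbb E_{z\sim\Pi_p(\cdot\mid B)}W(e,z)=\int_0^\tau\nu_{e,t}(B')\,dt.$$
*For every $z$, we have $\mathbb E_{e\sim\Pi_p}W(e,z)^2\le\exp(2kr\tau^2/\gamma)$.*

*Proof.* The product equals $\nu_{e,t}(Q(z))/\Pi_p(Q(z))$. A subcube $Q\subseteq B'$ of the partition is drawn with probability $\Pi_p(Q)/I$. Summing over these subcubes gives the identity.

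For fixed $z$ and $t$ and random $e$, the factors are independent. Each has mean 1 and variance $t^2(1/\pi_y(z(y))-1)\le\tau^2/\gamma$. For $z\in B'$, the second moment of the product is thus at most $(1+\tau^2/\gamma)^{2kr}$. The bound follows from the Cauchy–Schwarz inequality for the integral, since $\tau\le1$. ∎

**Putting it all together.** Given $\varepsilon$ and $\delta$, set
$$\eta=\frac{\varepsilon\delta}{18n^2},\qquad \ell=\Bigl\lceil\log_2\frac{2s}{\eta}\Bigr\rceil,\qquad r=\Bigl\lceil\gamma^{-k}\Bigl(\frac{k(m+1)}{\gamma}+\ell\Bigr)\Bigr\rceil.$$
If $m\le2k^2\ell/\beta^2$, let $\tau=1$ and let $\mathcal G_0$ contain all entities. Otherwise, choose a rational $\tau\le1$ with
$$\frac{2k^2\ell}{\beta^2m}\le\tau^2\le\frac{4k^2\ell}{\beta^2m},$$
and take $\mathcal G_0$ from Lemma 9; then $s\xi\le\eta$.

In both cases $m\tau^2\le4k^2\ell/\beta^2$. This is where $m$ cancels: we get $r\tau^2=O(\ell)$, and therefore
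$$\Lambda:=3^{\lceil2kr\tau^2/\gamma\rceil}\le(2s/\eta)^{O(1)},$$
with constants that depend only on $k$ and $\gamma$. The algorithm is as follows.

1. Compute an estimate $\hat I$ of $I$ with relative error $\varepsilon/4$ and failure probability $1/12$.
2. Let $N=\lceil12(8n/\varepsilon)^2\Lambda/\eta\rceil$. Draw $z_1,\dots,z_N$ independently from $\Pi_p(\cdot\mid B)$, each within total variation distance $1/(12N)$.
3. Let $\overline W$ be the mean of the values $W(e,z_i)$. Return $(e(x)-p(x))\,\hat I\,\overline W$.

It runs in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$. Write $\mathbb E_z$ for expectation under $\Pi_p(\cdot\mid B)$.

**Lemma 11.** *Outside a set of entities of probability at most $\delta/n$,*
$$0\le J(e)-I\,\mathbb E_zW(e,z)\le\frac{\varepsilon I}{8n}\qquad\text{and}\qquad\mathbb E_zW(e,z)^2\le\frac{\Lambda}{\eta}.$$

*Proof.* By Lemma 10, the difference in the first condition is
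$$b(e)=\int_\tau^1\nu_{e,t}(B)\,dt+\int_0^\tau\nu_{e,t}(B\setminus B')\,dt\ \ge0.$$
By (3), Lemma 8 and $\ln(1/\gamma)\le1/\gamma$,
$$\Pi_p(B\setminus B')\le2\exp(-\ell)\,\gamma^{k(m+1)}\le\eta I.$$
By (1), this bounds the mean of the second integral. Lemma 9 handles the first, so $\mathbb E_e[\mathbf 1[e\in\mathcal G_0]\,b(e)]\le2\eta I$.

By Markov's inequality, the first condition fails with probability at most $\eta+16\eta n/\varepsilon$. By Lemma 10 and Markov's inequality, the second fails with probability at most $\eta$. The total is at most $18\eta n/\varepsilon=\delta/n$. ∎

Fix an entity that satisfies both conditions. With exact samples, Chebyshev's inequality gives $|\overline W-\mathbb E_zW|\le\varepsilon/(8n)$ with probability at least $11/12$. In that event, Lemma 2 yields
$$|I\,\overline W-J(e)|\le\frac{\varepsilon I}{4n}\le\frac\varepsilon4J(e).$$
Inexact sampling and the estimation of $I$ each add at most $1/12$ to the failure probability. So the output has relative error at most $\varepsilon$ with probability at least $3/4$.

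A union bound over the $n$ features leaves out entities of total probability at most $\delta$. This proves Proposition 7. With Lemma 8, it shows that statement 1 of Theorem 6 implies statement 2. ∎

## 4. Limits on the Approximation of the SHAP-Score

### 4.1 From a random entity to counting

Together with Fact 4(b), the next lemma completes the proof of Theorem 6.

**Lemma 12.** *If statement 3 of Theorem 6 holds for a $(k,\gamma)$-family, then $Z$ can be approximated on that family within a polynomial factor in randomized polynomial time.*

*Proof.* By Lemma 2 and Markov's inequality, a random entity satisfies
$$\gamma I_x/n\le|\mathsf{SHAP}(\varphi,e,x)|\le10I_x$$
with probability at least $9/10$. So a run on a fresh entity approximates $I_x$ within a polynomial factor with probability at least $0.65$. Taking medians, we approximate $\sum_xI_x$ within a polynomial factor with high probability.

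If $\varphi$ has no terms, then $Z=1$. Otherwise $1-Z\ge\gamma^k$, and the Efron–Stein inequality gives
$$\gamma^kZ\le Z(1-Z)\le\sum_xp(x)(1-p(x))I_x\le\sum_xI_x.$$
Conversely, $I_x\le Z(\varphi_{-x})\le Z/\gamma$. Hence $\sum_xI_x$ is within a factor $O(n)$ of $Z$. ∎

### 4.2 Sharp thresholds

The two-element terms of a 2-POS-DNF formula form a graph. If there is no empty term, the rejected entities are the independent sets of this graph that avoid the one-element terms. So $Z$ is, up to an explicit factor, a hard-core partition function with activities $p(y)/(1-p(y))$. For $\Delta\ge3$ let
$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$
We use three known results.

- On graphs of maximum degree $\Delta$, the partition function has a deterministic approximation scheme if all activities are at most some fixed $\lambda<\lambda_c(\Delta)$ (Weitz, 2006).
- On the same graphs, it has no FPRAS at any fixed activity $\lambda>\lambda_c(\Delta)$, unless NP = RP (Sly and Sun, 2014; Galanis et al., 2016).
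- The number of independent sets has a deterministic approximation scheme on bipartite graphs with degrees at most 5 on one side (Liu and Lu, 2015).

Since $\lambda_c(5)=256/243>1>\lambda_c(6)$, Theorem 6 gives the following.

**Corollary 13.** *Consider 2-POS-DNF formulas with all marginals equal to a fixed rational $q\in(0,1)$, and let $\Delta\ge3$.*

*(a) For read-$\Delta$ formulas, the SHAP-score has an FPRAS on almost all entities if $q/(1-q)<\lambda_c(\Delta)$. It has none if $q/(1-q)>\lambda_c(\Delta)$, unless NP = RP. For the uniform distribution, these cases are $\Delta\le5$ and $\Delta\ge6$.*

*(b) For the uniform distribution, such a scheme exists for formulas whose graph is bipartite with degrees at most 5 on one side. It exists for all bipartite graphs if and only if #BIS, the problem of counting independent sets in bipartite graphs, has an FPRAS.*

Whether #BIS has an FPRAS is open; Liu and Yin (2026) give a subexponential scheme.

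Exact computation is hard well inside the approximable range. The scores of any entity sum to $\varphi(e)-1+Z$, and counting independent sets is #P-hard at maximum degree 3 (Greenhill, 2000). So computing all scores of a read-3 formula under the uniform distribution is #P-hard, whichever entity is supplied.

Longer terms have a threshold as well.

**Corollary 14.** *There is a constant $c>0$ with the following property. Fix $k\ge2$ and $\Delta$, and consider read-$\Delta$ monotone formulas whose terms have exactly $k$ features, under the uniform distribution. The SHAP-score has an FPRAS on almost all entities if $\Delta\le c\,2^{k/2}$. It has none if $\Delta\ge5\cdot2^{k/2}$, unless NP = RP.*

*Proof.* The rejected entities are the independent sets of a $k$-uniform hypergraph of maximum degree at most $\Delta$. For $\Delta\ge5\cdot2^{k/2}$, their number has no FPRAS unless NP = RP (Bezáková et al., 2019). A polynomial-factor approximation would give one by taking disjoint copies, so Lemma 12 proves the negative claim.

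For $\Delta\le c\,2^{k/2}$, the independent sets have an FPRAS and a sampler (Hermon et al., 2019). This family is not closed under conditioning, so we check pivotal access directly.

Let $T\ni x$ be live. Let $Y$ be the union of the terms that meet $T$, so that $|Y|\le k^2\Delta$. Take any rejected entity and overwrite it with 1 on $T\setminus\{x\}$ and with 0 on the rest of $Y$. Terms that meet $T$ are now false because $T$ is live. All other terms remain false by monotonicity. The result has $x=0$ and its other coordinates lie in $B_x$. Therefore
$$\Pr[z(x)=0,\ z\in B_x\mid\varphi(z)=0]\ge2^{-k^2\Delta}.$$
Rejection sampling now gives pivotal access, and Proposition 7 applies. ∎

## 5. Non-Approximability on Worst-Case Entities

The exceptional entities in Theorem 6 cannot be avoided. A well-chosen entity concentrates the integral of Lemma 2 at a point of the segment where counting is hard.

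**Theorem 15.** *Fix a rational $q\in(0,1)$ and let all marginals equal $q$. Unless NP = RP, no randomized polynomial-time algorithm approximates the SHAP-score of read-3 2-POS-DNF formulas within a constant factor on every entity.*

*Proof.* Let $G$ be a graph with $n$ vertices and maximum degree 3. Fix positive integers $a,b$ with $b/(a+b)=q/10$. The terms of our formula are the edges of $G$, a fresh feature $x$, and $D=(a+b)N$ further fresh features, each forming its own term. The entity equals 0 on $aN$ of these further features and 1 everywhere else.

Put $u=1-t$. Let $F(u)$ be the probability that a random vertex set is independent in $G$ when each vertex is absent with probability $u(1-q)$. By Lemma 2, the score of $x$ is
$$(1-q)^{bN+1}\int_0^1g(u)F(u)\,du,\qquad g(u)=(1-qu)^{aN}u^{bN}.$$

The function $\ln g$ has its maximum at $u^*=1/10$, and its second derivative is at most $-N$. Moreover, $g$ is a nonnegative combination of the polynomials $\binom Diu^i(1-u)^{D-i}$. Each of these is at most 1 and has integral $1/(D+1)$, so $g(u^*)\le(D+1)\int_0^1g$. Under the density proportional to $g$, the set $|u-u^*|>1/(20n)$ therefore has mass
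$$\omega\le(D+1)\exp\bigl(-N/(800n^2)\bigr).$$
Since $F(u^*)\ge((1-q)/10)^n$, a suitable $N=O(n^3)$ makes $\omega\le F(u^*)/2$.

For $|u-u^*|\le1/(20n)$, the probability of either value of a vertex changes by a factor within $1\pm1/(2n)$. Hence $F(u)/F(u^*)\in[1/2,2]$ there, and
$$\frac{F(u^*)}4\le\frac{\int_0^1gF}{\int_0^1g}\le3F(u^*).$$
The denominator is computable exactly. So a constant-factor approximation of the score gives one of $F(u^*)$, and then an FPRAS by taking disjoint copies of $G$. Up to an explicit factor, $F(u^*)$ is the hard-core partition function at a fixed activity of at least $9>4=\lambda_c(3)$. This implies NP = RP. ∎

Read-2 formulas have treewidth at most 2, so their scores can be computed exactly (Arenas et al., 2023). For read-$\Delta$ 2-POS-DNF formulas under the uniform distribution, and assuming NP $\ne$ RP, the picture is now complete.

| | $\Delta\le2$ | $3\le\Delta\le5$ | $\Delta\ge6$ |
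|---|---|---|---|
| Exact computation | polynomial | #P-hard | #P-hard |
| FPRAS on every entity | yes | no | no |
| FPRAS on almost all entities | yes | yes | no |

Under the same assumption, the dependence on $1/\delta$ in Theorem 6 cannot be improved to a polynomial in $\log(1/\delta)$, since $\delta<2^{-n}$ would then cover every entity.

## 6. On Comparing SHAP-Scores on Almost All Entities

### 6.1 Comparison with a gap

A *comparison scheme on almost all entities* is defined like the scheme of Definition 3, but it receives two features. It must name the one with the larger score whenever the two scores differ by more than $\varepsilon$ times the larger of their absolute values.

For a class $\mathcal C$, let $\mathcal C^+$ consist of the formulas $\varphi\vee\psi$ with $(\varphi,p)\in\mathcal C$, where $\psi$ is a 2-POS-DNF formula on fresh features whose graph is a forest. The fresh features have marginal $1/2$.

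**Theorem 16.** *Let $\mathcal C$ be a $(k,\gamma)$-class. Then $\mathcal C^+$ has a comparison scheme on almost all entities if and only if $Z$ has an FPRAS on $\mathcal C$.*

In particular, unless NP = RP, there is no such scheme for 2-POS-DNF formulas under the uniform distribution. Arenas et al. (2023) proved hardness for width 3 and worst-case entities. From their proof we take the idea of comparing an unknown score with a ladder of known values.

*Proof.* The family $\mathcal C^+$ is a $(k,\gamma)$-class, $Z(\varphi\vee\psi)=Z(\varphi)Z(\psi)$, and $Z(\psi)$ is computable exactly. So the "if" direction follows from Theorem 6.

For the converse, assume $Z(\varphi)>0$, fix $x$, and put $u=(1-p(x))I_x/Z(\varphi)\in[0,1]$. Since $Z(\varphi)=Z(\varphi_{-x})-p(x)I_x$,
$$\frac{Z(\varphi_{-x})}{Z(\varphi)}=1+\frac{p(x)}{1-p(x)}\,u.$$
When the features are set to 0 one by one, these ratios multiply to $1/Z(\varphi)$. It is thus enough to estimate $u$ within additive error $O(\alpha)$ in time polynomial in $1/\alpha$, where $\alpha=2^{-j}$ and $j\ge1$.

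**The ladder.** For $0\le a\le4^j$, let $\psi_a$ be the tree whose root $y$ has $a$ children, each with $j$ leaves. Put $R_a=(1+\alpha)^{-a}$. A direct computation in $\psi_a$ gives
$$u_a:=\frac{I_y}{2Z(\psi_a)}=\frac{1-R_a}{1+R_a}.$$
These numbers start at 0, increase in steps of at most $2\alpha$, and reach at least $1-2\alpha$.

**Removing the effect of the entity.** Let $\chi=\varphi\vee\psi_a$ have $n'$ features, so that $Z(\chi)\ge\gamma^{n'}$. Add $N$ fresh one-element terms. Draw $e$ conditioned on $e(x)=e(y)=1$, and let $N_0$ and $N_1$ count its zeros and ones on the added features.

By Lemma 2, up to a common positive factor, the scores of $x$ and $y$ are the averages of
$$h_w(t)=\frac{(1-p(w))\,\nu_{e,t}(B_w)}{Z(\chi)},\qquad w\in\{x,y\},$$
under the density proportional to $g(t)=(1+t)^{N_0}(1-t)^{N_1}$. Here $B_w$ is the pivotal set in $\chi$. We have $h_x(0)=u$, $h_y(0)=u_a$ and $0\le h_w\le\gamma^{-n'}$.

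Put $\theta=\alpha\gamma/(2n')$. For $t\le\theta$, the ratio $\nu_{e,t}/\Pi_p$ on the features of $\chi$ lies within $1\pm\alpha$. Hence $|h_w(t)-h_w(0)|\le\alpha$ on this interval.

Except with probability $\exp(-\theta^2N/32)$, we have $N_0-N_1\le\theta N/4$. In that case
$$\ln g(\theta)=\frac N2\ln(1-\theta^2)+\frac{N_0-N_1}2\ln\frac{1+\theta}{1-\theta}\le-\frac{N\theta^2}8.$$
Since $\ln g$ is concave and $g(0)=1$, the same bound holds for all $t\ge\theta$. Also $\int_0^1g\ge1/(N+1)$. Choose a polynomially large $N$ such that
$$(N+1)\exp(-N\theta^2/8)\le\alpha\gamma^{n'}\qquad\text{and}\qquad\exp(-\theta^2N/32)\le0.01.$$
Then, with probability at least $0.99$, the two averages are within $2\alpha$ of $u$ and $u_a$, respectively.

**The search.** Run the comparison scheme with $\varepsilon=\alpha$ and $\delta=\gamma/200$. The event $e(x)=e(y)=1$ has probability at least $\gamma/2$, so our entity is exceptional with probability at most $0.01$. If $|u-u_a|>10\alpha$, the answer therefore gives the order of $u$ and $u_a$ with probability at least $0.73$.

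Amplify by majority over fresh entities. Take the first $a$ for which $y$ is reported larger, or the last $a$ if there is none. With high probability, $|u-u_a|\le12\alpha$. ∎

### 6.2 Exact ranking under perturbed marginals

The gap can be dropped when the marginals carry a small amount of random noise.

**Theorem 17.** *Let $\mathcal C$ be a $(k,\gamma)$-class on which $Z$ has an FPRAS. There is a randomized algorithm that receives $(\varphi,p)\in\mathcal C$, an entity $e$ and $\sigma,\delta\in(0,1)$, runs in time polynomial in the input size, $1/\sigma$ and $1/\delta$, and has the following property.*

*Fix $\varphi$ and intervals $L_y$ of length at least $\sigma$ such that $(\varphi,p)\in\mathcal C$ for all rational $p\in\prod_yL_y$. Fix an integer $b$ with $2^{-b}\le\gamma\sigma\delta/(14n^2)$. Draw each $p(y)$ independently and uniformly from the multiples of $2^{-b}$ in $L_y$, and then draw $e\sim\Pi_p$. With probability at least $1-\delta$, the algorithm outputs the sign of $\mathsf{SHAP}(\varphi,e,x)-\mathsf{SHAP}(\varphi,e,y)$ for all pairs $x,y$.*

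*Proof.* For $x\ne y$, Arenas et al. (2023, Section 7) show that the difference of the two scores equals
$$\sum_{S\subseteq X\setminus\{x,y\}}\frac{|S|!\,(n-2-|S|)!}{(n-1)!}\bigl(v(S\cup\{x\})-v(S\cup\{y\})\bigr).$$
Add and subtract $v(S\cup\{x,y\})$ in each summand. The difference becomes $a-a'$, where $a$ is the score of $x$ in $\varphi$ conditioned on $y=e(y)$, and $a'$ is the score of $y$ in $\varphi$ conditioned on $x=e(x)$. By Lemma 2, $a=(e(x)-p(x))A$ for some $A\ge0$. Neither $A$ nor $a'$ depends on $p(x)$.

Let $\varepsilon=\gamma\sigma\delta/(14n^2)$. Apply Theorem 6 to the $2n$ conditionings of $\varphi$, with exceptional probability $\delta/(8n)$ each, and take medians. With probability at least $1-\delta/2$, this gives all the numbers $a,a'$ within relative error $\varepsilon$.

The estimates then give the correct sign of $a-a'$, unless $(a,a')\ne(0,0)$ and $|a-a'|\le\varepsilon(|a|+|a'|)$. In that bad case $A>0$ and
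$$|a-a'|\le3\varepsilon|a|\le3\varepsilon A.$$
So $p(x)$ lies in an interval of length $6\varepsilon$ that is determined by $e$ and the other marginals.

Before conditioning, any interval of this length has probability at most $14\varepsilon/\sigma$. Conditioning on $e$ and the other marginals multiplies the probabilities for $p(x)$ by at most $1/\gamma$. A union bound over the pairs gives failure probability at most $7n^2\varepsilon/(\gamma\sigma)=\delta/2$. ∎

For example, the theorem applies to read-5 2-POS-DNF formulas with marginals in $[0.49,0.51]$, because $51/49<\lambda_c(5)$.

## 7. Final Remarks

For monotone formulas of bounded width and marginals bounded away from 0 and 1, approximating the explanation of a typical entity is exactly as hard as approximate counting under the given distribution. Any new counting algorithm or hardness result for a $(k,\gamma)$-class therefore transfers to SHAP-scores. Negating the formula or all of its features only changes signs and marginals, so the same results hold for negative DNFs and for positive and negative CNFs.

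Our positive results answer the question of Arenas et al. (2023) on almost all entities. They make no claim about every entity, and Theorem 15 shows that in general they cannot, unless NP = RP. The degree of the polynomial in Theorem 6 is large, and we have not tried to reduce it.

Two questions remain. First, does the equivalence hold for unbounded width, or for marginals that approach 0 or 1? Both Lemma 9 and inequality (3) use these bounds. Second, can read-5 formulas be ranked exactly on almost all entities under the uniform distribution itself, with no perturbation?
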